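# IS A MULTISTAGE STOCHASTIC PROGRAMMING PROBLEM WELL-DEFINED WITHOUT CONVEXITY OR BOUNDED RECOURSE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Olsen proved that the recursion defining a multistage stochastic program yields Borel measurable, lower-semicontinuous functions when every stage's recourse is bounded and the costs are convex, lower-semicontinuous and suitably bounded below. His theorem is extended to nonconvex problems whose recourse may be unbounded from some stage on. From that stage on, the data must satisfy one of two conditions involving integer translations. The conditions cover mixed-integer programs with fixed rational matrices whose costs are either Lipschitz with integrable constants, or nonnegative, lower-semicontinuous and separable convex. The right-hand sides may have any distribution, and recourse need not be complete. An example shows that one irrational coefficient, or one random coefficient, can destroy Borel measurability.

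## 1. The recursion and earlier results

At each of the stages $k=0,\dots,K$, a finite-dimensional random vector $X_k$ is observed and a decision $u_k\in R^{n_k}$ is taken. Write $\underline X_k=(X_0,\dots,X_k)$ and $\underline u_k=(u_0,\dots,u_k)$. Let $\mu_k(\cdot\mid\underline x_{k-1})$ be a regular conditional distribution of $X_k$ given $\underline X_{k-1}$, Borel measurable in $\underline x_{k-1}$. The phrase "a.e. $\underline x_k$" refers to the law of $\underline X_k$. Throughout, $|\cdot|$ is the maximum norm, $\operatorname{dom}f=\{f<+\infty\}$, and "l.s.c." means lower-semicontinuous.

The data are real matrices $A_{ki}$, right-hand sides $b_k(\underline x_k)$, and extended-real-valued costs $c_k(\underline u_k;\underline x_k)$. Integrality requirements enter through the value $c_k=+\infty$. Put

$$
f_k(\underline u_k;\underline x_k)=\begin{cases}c_k(\underline u_k;\underline x_k),&\sum_{i\le k}A_{ki}u_i=b_k(\underline x_k),\ u_k\ge0,\\+\infty,&\text{otherwise.}\end{cases}
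$$

Starting from $\bar p_{K+1}=0$, define for $k=K,\dots,1$

$$
r_k=f_k+\bar p_{k+1},\qquad p_k(\underline u_{k-1};\underline x_k)=\inf_{u_k}r_k(\underline u_k;\underline x_k),
$$

$$
\bar p_k(\underline u_{k-1};\underline x_{k-1})=\int p_k(\underline u_{k-1};\underline x_k)\,\mu_k(dx_k\mid\underline x_{k-1}).\tag{1}
$$

A sum is $+\infty$ if one of its terms is, and an integral is $+\infty$ if the integrand's positive part is not integrable. The stage 0 problem is to minimize $f_0+\bar p_1$.

This formulation is Olsen's [14]. In his terminology, $\bar p_k$ is *essentially defined* if $\bar p_{k+1}$ is and if, for a.e. $\underline x_{k-1}$ and all $\underline u_{k-1}$, the integrand in (1) is measurable for the completed measure. Call a function $h(u;x)$ *essentially Borel* if there is a Borel function $h^0$ with $h(\cdot;x)=h^0(\cdot;x)$ for a.e. $x$.

Theorem 3.4 of [14] says that each $\bar p_k$ is essentially defined, essentially Borel, and a.e. l.s.c. and convex in the decisions. It assumes Borel data, l.s.c. convex costs, an integrable lower bound of linear growth, and

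$$
\{w:A_{kk}w=0,\ w\ge0\}=\{0\}\tag{2}
$$

at every stage. Condition (2) makes the recourse bounded.

Bertsekas and Shreve [2] later showed how to carry out such recursions for arbitrary Borel data with lower semianalytic functions. Their method settles essential definedness, but it gives neither Borel measurability nor lower semicontinuity. Rockafellar and Wets [19] and, without convexity, Evstigneev [8] obtain measurable l.s.c. functions under compactness assumptions. Pennanen and Perkkiö [16], [17] and, without convexity, Pennanen, Perkkiö and Rásonyi [18] replace compactness by the requirement that the adapted directions of recession form a linear space.

Those conditions force the infimum to be attained. They therefore exclude even the problem of choosing an integer capacity $u_1\ge0$ to minimize the expected shortage $E(X_2-u_1)^+$ under exponential demand. For continuous variables, Olsen [15] exploits polyhedral feasible regions. For mixed-integer linear programs, Schultz [22] treats two stages with complete recourse, and Römisch and Schultz [20] discuss the multistage recursion.

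The main result here, Theorem 3.1, contains Olsen's theorem. It removes convexity, and it removes (2) from any stage on when the remaining stages have one of two structures introduced in Section 2. At those stages no recession condition is imposed and no infimum need be attained. The two structures are specific to rational constraints, so the theorem does not subsume [16]–[18], where the constraints are general. Example 2.6 shows what can happen without such structure. Theorem 3.4 obtains Borel measurability alone for more general costs, given a feasible policy around which they are integrably bounded.

Section 2 borrows several ideas from integer programming. The conformal order goes back to Graver [9], and its use for proximity estimates to Cook, Gerards, Schrijver and Tardos [6]. For separable convex costs see [10], [13]. Inequality (5) below has the form of Blair and Jeroslow's estimate [3] for mixed-integer value functions. For finite scenario trees, bounds independent of the number of scenarios appear in [1], [7] and, for two-stage mixed problems, in [5]. Ligthart [12] proves a periodic convexity of integer value functions that is akin to Proposition 2.2(i). The additional task here is to preserve closedness in the continuous variables through infinitely many scenarios and unbounded minimizations.

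## 2. Closedness under unbounded minimization

A *type* on $R^n$ is a triple $\tau=(\Phi,q,M)$. Here $q$ and $M$ are positive integers, and $\Phi$ is a finite set of linear forms with rational coefficients that includes the coordinates. For real numbers, write $s\sqsubseteq t$ if $s$ lies in the closed interval with endpoints $0$ and $t$. For vectors, write $g\sqsubseteq_\Phi h$ if $\varphi(g)\sqsubseteq\varphi(h)$ for all $\varphi\in\Phi$. Multiplying a form by a nonzero constant does not change this relation.

**DEFINITION 2.1.** A function $f:R^n\to(-\infty,+\infty]$ is *$\tau$-convex* if it is l.s.c. and

$$
f(u+g)+f(u'-g)\le f(u)+f(u')\quad\text{whenever } g\in qZ^n,\ Mg\sqsubseteq_\Phi u'-u.\tag{3}
$$

A set is *$\tau$-convex* if its indicator ($0$ on the set, $+\infty$ off it) is.

By symmetry, a set $F$ is $\tau$-convex exactly when it is closed and contains $u+g$ whenever $u,u'\in F$ and $g$ is as in (3). The following functions are $\tau$-convex.

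- The function $h(\varphi(u))$, where $\varphi\in\Phi$ and $h:R\to(-\infty,+\infty]$ is l.s.c. and convex. Indeed, $h(t+s)+h(t'-s)\le h(t)+h(t')$ when $s\sqsubseteq t'-t$.
- Any l.s.c. $Z^n$-periodic function, such as the indicator of an integrality requirement.
- Any l.s.c. function of a group of coordinates whose domain, in those coordinates, has diameter less than $q$. When the right side of (3) is finite, those coordinates of $g$ vanish.
- Any finite sum of $\tau$-convex functions.

In particular, the solution set of a rational mixed-integer linear system is $\tau$-convex for a type that does not depend on the right-hand side.

Three elementary facts will be used repeatedly.

**(F1)** Condition (3) persists if $\Phi$ is enlarged, $q$ is replaced by a multiple, $M$ is increased, or variables on which $f$ does not depend are adjoined. Thus finitely many types can be replaced by a common one.

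**(F2)** If $F(y)$ is $\tau$-convex for $\mu$-a.e. $y$, then so is $\{u:u\in F(y)\text{ for }\mu\text{-a.e. }y\}$. Each verification of closedness or of (3) involves only countably many points, hence countably many null sets.

**(F3)** If $f(z,v)$ is l.s.c. and the part of $\operatorname{dom}f$ over each bounded set of $z$'s is bounded, then $\inf_vf(z,v)$ is l.s.c. This follows by extracting convergent subsequences.

**PROPOSITION 2.2.** *For each type $\tau$ on $R^n\times R^l$ there are a type $\tau'$ on $R^n$ and a constant $\kappa$ with the following properties.*

(i) *If $f$ is $\tau$-convex and $p(z)=\inf_vf(z,v)>-\infty$ for every $z$, then $p$ is $\tau'$-convex.*

(ii) *If $F$ is $\tau$-convex, then its projection $\pi F$ on $R^n$ is $\tau'$-convex. Given $(z^0,v^0)\in F$ and $z\in\pi F$, there is a $v$ with $(z,v)\in F$ and $|v-v^0|\le\kappa(1+|z-z^0|)$.*

*Proof.* The coordinates of $v$ can be eliminated one at a time, so let $l=1$. After scaling, $\Phi$ consists of a set $\Phi_0$ of forms in $z$ alone and of forms $v-\ell_i(z)$, $i\in I$, where $I\ne\emptyset$ and the $\ell_i$ are rational. Choose $\lambda$ with $|\ell_i(d)|\le\lambda|d|$ for all $i$ and $d$, and let $\kappa=\max(Mq,\lambda)$.

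Let $f$ be as in (i) and let $(z^0,v^0)\in\operatorname{dom}f$. The key estimate is that, for every $z$,

$$
\inf\{f(z,v):|v-v^0|\le\kappa(1+|z-z^0|)\}\le p(z)+f(z^0,v^0)-p(z^0).\tag{4}
$$

Put $T=Mq+\lambda|z-z^0|$ and take $(z,v)\in\operatorname{dom}f$. It suffices to find $v'$ with

$$
|v'-v^0|<T,\qquad f(z,v')\le f(z,v)+f(z^0,v^0)-p(z^0).
$$

If $|v-v^0|<T$, take $v'=v$. Otherwise suppose $v-v^0\ge T$, the other sign being symmetric.

Let $s\ge1$ be the largest integer with $v-v^0-(s-1)q\ge T$, and set

$$
a_i=f(z^0,v^0+iq),\qquad e_i=f(z,v-iq).
$$

By the choice of $T$, inequality (3) applies with $g=(0,q)$ and gives

$$
a_{i+1}+e_{i'+1}\le a_i+e_{i'}\qquad(i,i'\ge0,\ i+i'\le s-1).
$$

The cases $i'=0$ and $i=0$ show inductively that $a_0,\dots,a_s$ and $e_0,\dots,e_s$ are finite. Summing the cases $i+i'=s-1$ gives $a_s+e_s\le a_0+e_0$. Since $a_s\ge p(z^0)$ and $0\le v-sq-v^0<T$, the point $v'=v-sq$ will do. This proves (4).

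Unless $p\equiv+\infty$, for each $\varepsilon>0$ one can choose $(z^0,v^0)\in\operatorname{dom}f$ with $f(z^0,v^0)\le p(z^0)+\varepsilon$. The left side of (4) then lies between $p(z)$ and $p(z)+\varepsilon$, and it is l.s.c. in $z$ by (F3). Hence $p$ is l.s.c.

Now let $\tau'=(\Phi',q',2M)$, where

$$
\Phi'=\Phi_0\cup\{\ell_i-\ell_{i'}:i,i'\in I\}
$$

and $q'$ is $q$ times a common denominator of the coefficients of the $\ell_i$. Suppose that $g\in q'Z^n$ and $2Mg\sqsubseteq_{\Phi'}d$, where $d=z'-z$. Let $(z,v)$ and $(z',v')$ lie in $\operatorname{dom}f$, and put $t=v'-v$. Choose $i$ to minimize $|t-\ell_i(d)|$, and set

$$
\tilde g=(g,\ell_i(g))\in qZ^{n+1}.
$$

For each $i'\in I$, the number $t$ is at least as close to $\ell_i(d)$ as to $\ell_{i'}(d)$. Therefore

$$
M(\ell_i-\ell_{i'})(g)\ \sqsubseteq\ \tfrac12(\ell_i-\ell_{i'})(d)\ \sqsubseteq\ t-\ell_{i'}(d).
$$

Also $M\varphi(g)\sqsubseteq\varphi(d)$ for $\varphi\in\Phi_0$. Thus $M\tilde g\sqsubseteq_\Phi(d,t)$, and (3) yields

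$$
p(z+g)+p(z'-g)\le f(z,v)+f(z',v').
$$

Taking the infimum over $v$ and $v'$ proves (i). Statement (ii) follows from (i) and (4), applied to the indicator of $F$. □

A $\tau$-convex set is closed uniformly with respect to integer translations, in the following sense.

**LEMMA 2.3.** *Let $F\subset R^n$ be $\tau$-convex and let $u\in R^n$. There is a $\delta>0$ such that $|u'-u|<\delta$, $m\in Z^n$ and $u'+m\in F$ imply $u+m\in F$.*

*Proof.* Otherwise there are $u^\nu\to u$ and $m^\nu\in Z^n$ with $u^\nu+m^\nu\in F$ and $u+m^\nu\notin F$. Each form in $\Phi$ takes a discrete set of values on $Z^n$. After passing to a subsequence and changing the signs of some forms, one may assume the following. The $m^\nu$ are congruent modulo $q$, and $\Phi=\Phi_1\cup\Phi_2$, where $\varphi(m^\nu)$ is constant for $\varphi\in\Phi_1$ and increases to $+\infty$ for $\varphi\in\Phi_2$. Let

$$
C=\{h:\varphi(h)=0\text{ for }\varphi\in\Phi_1,\ \ \varphi(h)\ge0\text{ for }\varphi\in\Phi_2\}.
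$$

By Proposition A.3 (Appendix), $C\cap qZ^n$ is generated under addition by a finite subset $G$. Since $\{u^\nu\}$ is bounded, there is an index $N$ such that

$$
\varphi(u^\nu+m^N-u^1-m^1)\ge M\varphi(g)\qquad\text{for all }\nu,\ g\in G,\ \varphi\in\Phi_2.
$$

Suppose $w\in u^\nu+m^N+C$, $g\in G$ and $w+g\in F$. Then $M(-g)\sqsubseteq_\Phi(u^1+m^1)-(w+g)$, and so $w\in F$.

For $\nu>N$, the vector $m^\nu-m^N$ is a sum of elements of $G$. Removing them one at a time from $u^\nu+m^\nu$ shows that $u^\nu+m^N\in F$. As $F$ is closed, $u+m^N\in F$, a contradiction. □

The second class of functions requires (3) only of the domain.

**DEFINITION 2.4.** A function $f:R^n\to[-\infty,+\infty]$ is *$\tau$-regular with modulus $L$*, where $0\le L<\infty$, if $\operatorname{dom}f$ is $\tau$-convex, if

$$
f(u')\le f(u)+L(1+|u'-u|)\qquad\text{for }u,u'\in\operatorname{dom}f,\tag{5}
$$

and if for each $u\in R^n$ and $\varepsilon>0$ there is a $\delta>0$ such that

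$$
f(u+m)\le f(u'+m)+\varepsilon\qquad\text{for }m\in Z^n,\ |u'-u|<\delta.\tag{6}
$$

Taking $m=0$ in (6) shows that $f$ is l.s.c. By (5), $f$ is either finite throughout its domain or $-\infty$ throughout it.

Every uniformly continuous function on $R^n$ is $\tau$-regular. By Lemma 2.3, so is the indicator of a $\tau$-convex set. So also is a fixed charge equal to $1$ if $\varphi(u)>a$ and to $0$ otherwise, where $\varphi$ is a rational form.

**PROPOSITION 2.5.** (i) *The sum of two $\tau$-regular functions is $\tau$-regular, and the moduli add.*

(ii) *If $f$ is $\tau$-regular on $R^n\times R^l$ with modulus $L$, then $p(z)=\inf_vf(z,v)$ is $\tau'$-regular with modulus $(1+\kappa)L$. Here $\tau'$ and $\kappa$ are as in Proposition 2.2.*

(iii) *Let $\mu$ be a probability measure, and let $f(u;\cdot)$ be measurable for each $u$. Suppose $f(\cdot;y)$ is $\tau$-regular with modulus $L(y)$ for a.e. $y$, where $L$ is integrable. Then $\bar f(u)=\int f(u;y)\,\mu(dy)$ is $\tau$-regular with modulus $\int L\,d\mu$.*

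*Proof.* (i) The domain of the sum is the intersection of the domains, and the inequalities (5) and (6) add.

(ii) The domain of $p$ is the projection of $\operatorname{dom}f$, so it is $\tau'$-convex. If $(z,v)\in\operatorname{dom}f$ and $z'\in\operatorname{dom}p$, then Proposition 2.2(ii) and (5) give

$$
p(z')\le f(z,v)+(1+\kappa)L(1+|z'-z|).
$$

Taking the infimum over $v$ proves (5) for $p$.

Fix $z$ and $\varepsilon$. Cover $\{z\}\times[0,1]^l$ by finitely many open balls with centers $(z,v_i)$ and with radii $\delta_i$ furnished by (6). Let $|z'-z|<\min_i\delta_i$ and $m\in Z^n$. Any $v\in R^l$ satisfies $|v-e-v_i|<\delta_i$ for some $i$ and some $e\in Z^l$. Hence

$$
p(z+m)\le f(z+m,v_i+e)\le f(z'+m,v)+\varepsilon.
$$

Taking the infimum over $v$ proves (6) for $p$.

(iii) By (F2), the set $F=\{u:f(u;y)<+\infty\text{ for a.e. }y\}$ is $\tau$-convex, and it contains $\operatorname{dom}\bar f$. If $\operatorname{dom}\bar f$ is empty, there is nothing to prove. Otherwise (5) shows that $f^+(u;\cdot)$ is integrable for every $u\in F$. Thus $\operatorname{dom}\bar f=F$, and integrating (5) gives (5) for $\bar f$.

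Suppose that (6) fails for $\bar f$. Then there are $\varepsilon>0$, $u^\nu\to u$ and $m^\nu\in Z^n$ with

$$
\bar f(u+m^\nu)>\bar f(u^\nu+m^\nu)+\varepsilon.\tag{7}
$$

Necessarily $u^\nu+m^\nu\in F$. By Lemma 2.3, $u+m^\nu\in F$ for large $\nu$. In view of (7), $\bar f$ is not $-\infty$ throughout $F$, so it is finite there. For large $\nu$, the function

$$
\Delta_\nu(y)=f(u+m^\nu;y)-f(u^\nu+m^\nu;y)
$$

is therefore defined a.e. and integrable, and $\Delta_\nu\le2L$ a.e. by (5). By (6), $\limsup_\nu\Delta_\nu\le0$ a.e. Fatou's lemma gives $\limsup_\nu\int\Delta_\nu\,d\mu\le0$, contrary to (7). □

The uniformity in (6) is forced if a class containing the regular functions is to keep lower semicontinuity under these operations. Let $h$ be a finite function satisfying (5), and fix $u$. The function of $m$ equal to $-h(u+m)$ on $Z^n$ and to $+\infty$ elsewhere is $\tau$-regular. Adding it to $h(z+m)$ and minimizing over $m$ gives

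$$
\inf_{m\in Z^n}\,[h(z+m)-h(u+m)],
$$

which is l.s.c. at $z=u$ if and only if $h$ satisfies (6) at $u$.

The next example shows that a loss of closedness at one stage can become a loss of Borel measurability at an earlier one. The use of non-Borel projections in dynamic programming goes back to Blackwell [4].

*Example 2.6.* Let $J$ be the set of irrationals in $[0,1]$. By Proposition A.4, there is a continuous $\theta:J\to[0,1]$ whose range $S$ is not Borel. The set $H=\{(\theta(v),v):v\in J\}$ is closed in $[0,1]\times J$. Its complement in $[0,1]^2$ is therefore the union of a relatively open set and countably many segments. Hence that complement is a countable union of closed, possibly degenerate, rectangles $[a_1,a_2]\times[a_3,a_4]\subset[0,1]^2$.

Let $X_0$ and $X_1$ be constant. Let $X_2=(a_1,\dots,a_4)$ range over these rectangles, selecting each with positive probability. Stage 0 chooses $z$. Stage 1 chooses $v$ and requires $(z,v)\in[0,1]^2$. Stage 2 chooses $s\in[0,1]$ and $y_1,\dots,y_4\in\{0,1\}$ subject to $y_1+\dots+y_4\le3$ and

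$$
z+s\le a_1+2y_1,\quad z-s\ge a_2-2y_2,\quad v+s\le a_3+2y_3,\quad v-s\ge a_4-2y_4.
$$

Slack variables are understood, and feasible decisions cost nothing. Complete the problem in one of three ways.

(i) Stage 2 also chooses integers $n\ge1$ and $m\ge0$ with $s=\sqrt2\,n-m$.

(ii) Stage 2 also chooses $t\ge0$, and $c_2=+\infty$ unless $st\ge1$.

(iii) Stage 2 also chooses $t\ge0$. An independent $X_3$ ranges over the positive integers, taking each with positive probability. At stage 3, $u_3=0$ is required, and $c_3=+\infty$ unless $t+X_3^2s\ge X_3$.

Each variant excludes $s=0$ and permits arbitrarily small positive $s$. (In (iii), take $t=1/(4s)$.) So, for $(z,v)\in[0,1]^2$, stage 2 has value $0$ if $(z,v)$ lies outside the observed rectangle, and $+\infty$ otherwise. On the square, $\bar p_2$ is then the indicator of $H$. Consequently $\bar p_1$ is the indicator of $S$, and it is not essentially Borel.

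In all three variants the data are Borel and the costs are nonnegative and l.s.c. Variant (i) is a mixed-integer linear program with a single irrational coefficient. Variant (ii) has rational matrices and one closed convex side constraint. In variant (iii), the last stage satisfies (2), and each $f_3(\cdot;\underline x_3)$ is $\tau$-convex for a type that depends on $x_3$.

## 3. Measurability and lower semicontinuity at each stage

In the following theorem, $j$ is the first stage at which unbounded recourse is allowed.

**THEOREM 3.1.** *Let $1\le j\le K+1$, and write $k^*=\min(k,j-1)$. Suppose that, for $1\le k\le K$:*

(a) *the data $c_k$, $b_k$ are Borel functions;*

(b) *$f_k(\cdot;\underline x_k)$ is l.s.c. for a.e. $\underline x_k$;*

(c) *there are nonnegative integrable functions $\alpha_k,\beta_k$ of $\underline x_k$, with $E[\beta_k|b_i|]<\infty$ for $1\le i\le k^*$, such that for a.e. $\underline x_k$ and all $\underline u_k$,*

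$$
f_k(\underline u_k;\underline x_k)\ge-\alpha_k(\underline x_k)-\beta_k(\underline x_k)\,|\underline u_{k^*}|;
$$

(d) *condition (2) holds if $k<j$.*

*Suppose also that one of the following holds:*

(e1) *for each $k\ge j$ there is a type $\tau_k$ such that $f_k(\cdot;\underline x_k)$ is $\tau_k$-convex for a.e. $\underline x_k$;*

(e2) *for each $k\ge j$ there are a type $\tau_k$ and an integrable $L_k$ such that $f_k(\cdot;\underline x_k)$ is $\tau_k$-regular with modulus $L_k(\underline x_k)$ for a.e. $\underline x_k$.*

*Then each $\bar p_k$ is essentially defined and essentially Borel, and $\bar p_k(\cdot;\underline x_{k-1})$ is l.s.c. for a.e. $\underline x_{k-1}$. If $j=1$ and* (e2) *holds, these conclusions do not require* (c).

*If* (c) *holds and the costs are also a.e. convex in the decisions, then so are the $\bar p_k$.*

For $j=K+1$, conditions (e1) and (e2) are vacuous, while (c) and (d) are Olsen's. Theorem 3.4 of [14] is thus the convex case with $j=K+1$. The treatment of the stages $k<j$ is the familiar compactness argument (cf. [8], [18]); the new part concerns the stages $k\ge j$. Taking $j=1$ and using the examples that follow Definitions 2.1 and 2.4 gives the next result.

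**COROLLARY 3.2.** *Let the $A_{ki}$ be rational and the $b_k$ Borel. Let $c_k$ equal a Borel function $h_k$ when designated components of $u_k$ are integers, and $+\infty$ otherwise. Suppose that one of the following holds:*

(i) *for every $k\ge1$, $h_k(\cdot;\underline x_k)$ is finite and Lipschitz, with a constant integrable in $\underline x_k$;*

(ii) *for every $k\ge1$, $h_k$ is nonnegative and is a finite sum $\sum_ih_{ki}(\varphi_{ki}(\underline u_k);\underline x_k)$, where the $\varphi_{ki}$ are fixed rational forms and the $h_{ki}(\cdot;\underline x_k):R\to(-\infty,+\infty]$ are l.s.c. and convex.*

*Then each $\bar p_k$ is essentially defined, essentially Borel, and a.e. l.s.c. in the decisions.*

Case (i) includes every multistage mixed-integer linear program with fixed rational matrices and integrable cost coefficients. It requires no moments of the $b_k$, no bounds on the decisions, and no completeness of recourse.

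The measurability assertions in Theorem 3.1 rest on one lemma. Recall from Proposition A.2 that a property holding for a.e. $\underline x_k$ holds, for a.e. $\underline x_{k-1}$, at $\mu_k(\cdot\mid\underline x_{k-1})$-a.e. $x_k$.

**LEMMA 3.3.** (i) *If $h(z,v;\underline x_k)$ is essentially Borel and a.e. l.s.c. in $(z,v)$, then $\inf_vh$ is essentially Borel.*

(ii) *If $g(z;\underline x_k)$ is essentially Borel, then for a.e. $\underline x_{k-1}$ the integral $\int g(z;\underline x_k)\,\mu_k(dx_k\mid\underline x_{k-1})$ is defined for all $z$, and it is essentially Borel.*

*Proof.* (i) Set $h=+\infty$ over a suitable Borel null set, so that $h$ is Borel and is l.s.c. for every $\underline x_k$. For real $a$, the set $\{h<a\}$ is Borel. Its sections $\bigcup_\nu\{v:h(z,v;\underline x_k)\le a-1/\nu\}$ are $\sigma$-compact. Its projection $\{\inf_vh<a\}$ is therefore Borel, by Proposition A.1.

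(ii) Let $g$ agree with a Borel function $g^0$ over a Borel set $B$ of probability one. For a.e. $\underline x_{k-1}$, the section of $B$ has conditional probability one. For such $\underline x_{k-1}$ and every $z$, the integrand is measurable for the completed measure and has the same integral as $g^0$. Now apply Proposition A.2 to the positive and negative parts of $g^0$. □

*Proof of Theorem 3.1.* The proof is by backward induction. When (c) is not assumed, all statements about lower bounds are to be omitted. Suppose that:

- $\bar p_{k+1}$ is essentially defined, essentially Borel, and a.e. l.s.c.;
- $\bar p_{k+1}$ has a lower bound of the kind required of $f_k$ in (c);
- if $k\ge j$, then $\bar p_{k+1}$ has the property required of $f_k$ in (e1) or (e2), whichever is assumed.

All of this holds for $\bar p_{K+1}=0$.

The sum $r_k=f_k+\bar p_{k+1}$ is essentially Borel and has a lower bound $-\alpha-\beta|\underline u_{k^*}|$ as in (c). If $k\ge j$, it has the property in (e1) or (e2), by (F1) and closure under sums. It is a.e. l.s.c., either because it is regular or because its two terms are l.s.c. and never $-\infty$. By Lemma 3.3, $p_k$ is essentially Borel, and $\bar p_k$ is essentially defined and essentially Borel.

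Suppose first that $k\ge j$. Then $k^*=(k-1)^*=j-1$, so the lower bound does not involve $u_k$, and $p_k$ inherits it. Under (e1), Proposition 2.2 shows that $p_k(\cdot;\underline x_k)$ is a.e. $\tau'$-convex. Under (e2), Proposition 2.5(ii) shows that it is a.e. $\tau'$-regular with an integrable modulus. In both cases $\tau'$ does not depend on $\underline x_k$.

Suppose instead that $k<j$. By (2), $|A_{kk}w|$ has a positive minimum on $\{w\ge0,\ |w|=1\}$. So there is a constant $C$ such that

$$
|\underline u_k|\le C\bigl(|\underline u_{k-1}|+|b_k(\underline x_k)|\bigr)\qquad\text{on }\operatorname{dom}r_k(\cdot;\underline x_k).
$$

By (F3), $p_k$ is a.e. l.s.c. Moreover,

$$
p_k\ge-(\alpha+C\beta|b_k|)-C\beta|\underline u_{k-1}|,
$$

and $\beta|b_k|$ is integrable because $k^*=k$.

In either case, $p_k$ is a.e. l.s.c. and satisfies $p_k\ge-\alpha'-\beta'|\underline u_{(k-1)^*}|$. Here $\alpha'$, $\beta'$ and $\beta'|b_i|$ for $1\le i\le(k-1)^*$ are integrable. Integration gives the same bound for $\bar p_k$, with the conditional expectations $\bar\alpha,\bar\beta$ in place of $\alpha',\beta'$. The functions $b_i$ just named depend only on $\underline x_{k-1}$, so

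$$
E[\bar\beta|b_i|]=E[\beta'|b_i|]<\infty.
$$

For a.e. $\underline x_{k-1}$, the bound justifies Fatou's lemma along convergent sequences of decisions. Hence $\bar p_k(\cdot;\underline x_{k-1})$ is l.s.c.

If $k\ge j$ and (e1) holds, the four terms of (3) for $p_k$ have integrable negative parts. Integrating shows that $\bar p_k$ is a.e. $\tau'$-convex. If $k\ge j$ and (e2) holds, Proposition 2.5(iii) shows that $\bar p_k$ is a.e. $\tau'$-regular with an integrable modulus. That argument yields lower semicontinuity without any lower bound, which is why (c) can be dropped when $j=1$. The induction is complete.

Finally, under (c) none of the functions takes the value $-\infty$ outside a null set. Addition, partial minimization and integration then preserve convexity. □

The costs in Corollary 3.2 cannot be replaced by arbitrary bounded continuous ones. If $K=1$, $c_1=\exp(-|u_0u_1|)$ and the only constraint is $u_1\ge0$, then $\bar p_1$ equals $1$ at the origin and $0$ elsewhere. Borel measurability, however, extends to much more general costs.

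**THEOREM 3.4.** *Assume* (a) *and* (b) *of Theorem 3.1. Suppose that there are Borel decision rules $\hat u_k(\underline x_k)$, $0\le k\le K$, such that for $1\le k\le K$:*

(f) *for some type $\tau_k$ and a.e. $\underline x_k$, the set $\operatorname{dom}f_k(\cdot;\underline x_k)$ is $\tau_k$-convex and contains $\underline{\hat u}_k=(\hat u_0,\dots,\hat u_k)$;*

(g) *for each positive integer $\rho$, some integrable function of $\underline x_k$ bounds $|f_k|$ on*

$$
\{u\in\operatorname{dom}f_k(\cdot;\underline x_k):|u-\underline{\hat u}_k|\le\rho\}.
$$

*Then each $\bar p_k$ is essentially defined and essentially Borel.*

For example, take the constraints of Corollary 3.2 and any Borel costs $h_k$, l.s.c. in the decisions, with $|h_k|\le C(1+|\underline u_k|^s)$. The theorem applies as soon as one feasible policy has finite moments of order $s$.

*Proof.* Call a function $h(\underline u_i;\underline x_k)$, $i\le k$, *approximable* if there are a type $\tau$ and essentially Borel functions $h^1,h^2,\dots$ such that, outside a null set of $\underline x_k$'s:

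1. the $h^\nu(\cdot;\underline x_k)$ are l.s.c. and decrease pointwise to $h(\cdot;\underline x_k)$;
2. $\operatorname{dom}h(\cdot;\underline x_k)$ is $\tau$-convex and contains $\underline{\hat u}_i$;
3. each $h^\nu$ is bounded below by an integrable function of $\underline x_k$;
4. for each positive integer $\rho$ there is a $\nu$, independent of $\underline x_k$, such that an integrable function of $\underline x_k$ bounds $h^\nu$ above on $\{u\in\operatorname{dom}h(\cdot;\underline x_k):|u-\underline{\hat u}_i|\le\rho\}$.

An approximable function is essentially Borel, and $\bar p_{K+1}=0$ is approximable. Suppose that $\bar p_{k+1}$ is essentially defined and is approximable by functions $\bar p_{k+1}^\nu$.

Let $r^\nu=f_k+\bar p_{k+1}^\nu$ where $|\underline u_k-\underline{\hat u}_k|\le\nu$, and let $r^\nu=+\infty$ elsewhere. By (f), (g) and (F1), these functions show that $r_k$ is approximable.

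Next put $p^\nu=\inf_{u_k}r^\nu$. These functions are l.s.c. by (F3) and essentially Borel by Lemma 3.3. They decrease to $p_k$ and inherit property 3. Property 2 for $p_k$ follows from Proposition 2.2(ii). By the same proposition, a point of $\operatorname{dom}p_k$ within $\rho$ of $\underline{\hat u}_{k-1}$ lifts to a point of $\operatorname{dom}r_k$ within $\max(\rho,\kappa(1+\rho))$ of $\underline{\hat u}_k$. This gives property 4. Thus $p_k$ is approximable, and $\bar p_k$ is essentially defined by Lemma 3.3(ii).

Let $\bar p^\nu$ be the integral of $p^\nu$ with respect to $\mu_k$. It is essentially Borel. For a.e. $\underline x_{k-1}$, the countably many bounds in properties 3 and 4 are all conditionally integrable, and $\bar p^\nu$ is l.s.c. by Fatou's lemma. By (F2), the set

$$
F=\{z:p_k(z;\underline x_k)<+\infty\ \text{ for }\mu_k(\cdot\mid\underline x_{k-1})\text{-a.e. }x_k\}
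$$

is $\tau'$-convex for a fixed type $\tau'$, and it contains $\underline{\hat u}_{k-1}$.

Off $F$, both $\bar p^\nu$ and $\bar p_k$ equal $+\infty$. At a point of $F$, property 4 makes some $p^\nu$ conditionally integrable, and monotone convergence gives $\bar p^\nu\downarrow\bar p_k<+\infty$. So properties 1 and 2 hold for $\bar p_k$. Properties 3 and 4 follow by integrating the bounds. Hence $\bar p_k$ is approximable, and the induction continues. □

## Appendix

The standard results used above are collected here.

**PROPOSITION A.1** (Arsenin–Kunugui; [11, Thm. 18.18]). *Let $Y$ and $V$ be Polish spaces. If $B\subset Y\times V$ is Borel and every section $B_y$ is $\sigma$-compact, then the projection of $B$ on $Y$ is Borel.*

**PROPOSITION A.2** ([2, Chap. 7]). *If $g(z;\underline x_k)$ is nonnegative and Borel, then*

$$
\bar g(z;\underline x_{k-1})=\int g(z;\underline x_k)\,\mu_k(dx_k\mid\underline x_{k-1})
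$$

*is Borel, and $E\bar g(z;\underline X_{k-1})=Eg(z;\underline X_k)$ for each $z$.*

**PROPOSITION A.3** (Gordan; [21, Thm. 16.4]). *Every rational polyhedral cone contains finitely many integer vectors of which all its integer vectors are nonnegative integer combinations.*

**PROPOSITION A.4** (Suslin; [11, §14]). *Some continuous image in $[0,1]$ of the irrationals in $[0,1]$ is not a Borel set.*
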